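\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\e}{\boldsymbol{\epsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
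\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\newcommand{\sn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Efficient ANOVA for High-dimensional Time Series\\ under Arbitrary Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ANOVA statistics for high-dimensional time series sum inner products of observations, with weights that ignore how the covariances change over time. This can cost an arbitrarily large factor in efficiency. We show that the optimal weights can be learned from a single realization, even if the covariance and autocovariance matrices change arbitrarily from one time point to the next. No smoothness, separability or sparsity is assumed. When the dimension $d$ is at least of the order of the sample size $N$, the resulting test has asymptotically correct size and the power of the best quadratic form. For Gaussian series with $d/N\to\infty$, no test invariant under rigid motions has larger limiting worst-case power, even if it is built with full knowledge of the covariance structure. This optimality can fail when $d\asymp N$. Its proof rests on a total variation inequality for Gram matrices of Gaussian matrices with general covariance.
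\end{abstract}

\section{Introduction}

Consider $K$ groups of $d$-dimensional time series observations, of lengths $T_1,\dots,T_K$. List them one group after another as $\x_1,\dots,\x_N$, and let $k(s)$ be the group of index $s$. We assume $\x_s=\bmu_{k(s)}+\e_s$ with $\E\e_s=0$, and test
\begin{equation}\label{eq.H}
H_0:\ \bmu_1=\dots=\bmu_K\quad\text{versus}\quad
H_1(\rho):\ S:=\sum_{k=1}^KT_k|\bmu_k-\bar\bmu|^2\ge\rho\sqrt{2d},
\end{equation}
where $\bar\bmu=N^{-1}\sum_kT_k\bmu_k$ and $\rho>0$.

\citet{Z25} constructed a test of $H_0$ that is valid for non-stationary errors, and developed a theory of the quadratic forms $\sum b_{st}\x_s^\top\x_t$ with deterministic weights. In that test, as in those of \citet{CQ10} and \citet{ZCQ25}, the weight of a pair depends only on its groups and its time lag. Non-stationarity affects the critical value but not the statistic. The next example shows how much this can lose.

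\begin{example}\label{ex.main}
Let $K=2$ and $T_1=T_2$. Each time point has an unobserved regime $\chi_s\in\{-1,1\}$. Each regime fills half of each group, in an arbitrary order. The errors are independent with
\[
\e_s\sim N(0,\Id_d+\beta\chi_s\bJ),\qquad 0<\beta<1,
\]
where $\bJ$ is an unknown symmetric matrix with zero diagonal and $\bJ^2=\Id_d$. All coordinates have variance one, and all covariance matrices have the same eigenvalues. Nevertheless $\Var(\e_s^\top\e_t)=d(1+\beta^2\chi_s\chi_t)$, so pairs from opposite regimes are less noisy.

Let $S=\rho\sqrt{2d}$ and let $z$ be the normal critical value. The usual weights give limiting power $\Phi(\rho-z)$. Multiplying them by $1-\beta^2\chi_s\chi_t$ gives $\Phi(\rho/\sqrt{1-\beta^4}-z)$; see Remark \ref{rem.ex}. At level 5\%, with $\rho=1$ and $\beta=0.95$, these limits are 26\% and 75\%.
\end{example}

Two questions follow. What is the best power under a general non-stationary covariance structure? Can a test that does not know the structure attain it? The second looks hopeless at first. Every observation has its own unknown $d\times d$ covariance matrix, and its neighbours in time need not resemble it. This is an extreme form of the incidental parameter problem of \citet{NS48}.

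This paper answers both questions. We define a number $\cI$, determined by the covariance matrix of $(\e_1,\dots,\e_N)$, and prove the following.

\begin{enumerate}
\item \emph{Adaptation.} One test, which is given no covariance information, has asymptotically correct size and worst-case power $\Phi(\rho\sqrt{\cI}-z)+o(1)$ over $H_1(\rho)$. This holds uniformly over a class of possibly nonlinear, non-Gaussian, short-range dependent series with $d\gtrsim N$ (Theorem \ref{thm.power}).
\item \emph{Optimality.} For each Gaussian model with $d/N\to\infty$, no test based on the distances between observations does better, even if it is tailored to that model (Theorem \ref{thm.envelope}).
\item \emph{Sharpness.} The condition $d/N\to\infty$ in the second statement cannot be replaced by any fixed ratio (Proposition \ref{prop.sharp}).
\end{enumerate}

Section \ref{sec.lit} reviews earlier work. Section \ref{sec.method} derives the oracle weights and presents the test. Section \ref{sec.quad} gives the two results on quadratic forms behind the theory, and Section \ref{sec.asym} applies them to \eqref{eq.H}. Section \ref{sec.concl} concludes. All proofs are in the appendices.

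\textbf{Notation: } We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|_p$ for the $L^p$ norm. For matrices, $\langle A,A'\rangle=\tr(A^\top A')$, and $|A|_F$, $|A|_{\op}$, $|A|_*$, $|A|_\infty$ are the Frobenius, operator, nuclear and largest-entry norms. The level $\alpha_0\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha_0)$. Limits are taken as $N\to\infty$, and the model may depend on $N$. Positive constants $c,C$ depend only on the constants in the assumptions, while $C_\ell$ may also depend on the tuning parameter $\ell$. A test is \emph{invariant} if it is unchanged by every map $\x_s\mapsto\mathbf{O}\x_s+\ba$, $s=1,\dots,N$, with $\mathbf{O}$ orthogonal.

\section{Related literature}\label{sec.lit}

\textbf{Mean tests for high-dimensional time series.}
The sum-of-squares tests of \citet{BS96} and \citet{CQ10} are biased under serial dependence. \citet{WS20}, \citet{ZCQ25} and \citet{Z25} remove the bias by discarding products of nearby observations, an idea that we also use. \citet{HWF25} estimate the bias instead. \citet{WVS23} calibrate a change-point statistic under time-varying heteroscedasticity. None of these procedures fits pairwise weights to changing covariances. The work of \citet{Z25} is the closest in setting. It takes $d\asymp N$ and proves consistency when $S/N\to\infty$. In that regime our test is consistent when $S/\sqrt N\to\infty$, but our main concern is its exact local power.

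\textbf{Optimality and adaptive weighting.}
\citet{LGS21} obtain minimax rates for change-point testing under temporal dependence. For independent samples, \citet{LAPPW20} optimize power within a family of ridge tests, and \citet{W26} finds exact maximin powers in models with dominant principal components. The latter paper also notes that known unequal scales allow more power than equal weighting. Weights for single observations have been estimated under a regular variance profile \citep{XP08}, a separable covariance \citep{HFSZ19}, or an elliptical model \citep{FLM21}. Such weights gain nothing in Example \ref{ex.main}. We know of no earlier efficiency bound or adaptive test for unstructured time-varying covariances. Our construction borrows three tools: a small training sample \citep{B82}, spectral thresholding of a noisy kernel matrix \citep{C15}, and the Nystr\"om extension \citep{WS01}.

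\textbf{Gram matrices.}
An $n\times n$ Wishart matrix with $d$ degrees of freedom is asymptotically Gaussian in total variation only if $d/n^3\to\infty$ \citep{JL15,BDER16}. We compare two Gram matrices with each other, which for our purpose requires only $d/n\to\infty$. The proof replaces a vector field by a smaller one with the same effect on the statistic. This device comes from Malliavin calculus \citep{N06} and from the variational formula for Fisher information of \citet{ABBN04}.

\section{Setting and methodology}\label{sec.method}

Let $\Sg_{su}=\E[\e_s\e_u^\top]$, and let $\Sg$ be the $Nd\times Nd$ matrix with these blocks.

\medskip\noindent\textbf{Assumption 1.} $K\ge2$ is fixed, $\min_kT_k\ge c_0N$, and the eigenvalues of $\Sg$ lie in $[c_0,C_0]$, where $c_0>0$.

\subsection{The oracle weights}

Let $\mathcal B$ be the space of symmetric $N\times N$ matrices with zero row sums. For $b\in\mathcal B$, the statistic
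\[
Q(b)=d^{-1/2}\sum_{s,t}b_{st}\x_s^\top\x_t
\]
is invariant. The means shift its expectation by $d^{-1/2}\langle b,\Theta\rangle$, where $\Theta_{st}=(\bmu_{k(s)}-\bar\bmu)^\top(\bmu_{k(t)}-\bar\bmu)$. For Gaussian errors its null variance is $2\langle b,\cL b\rangle$, where
\begin{equation}\label{eq.L}
(\cL b)_{st}=\sum_{u,v}\tau\big((s,u),(t,v)\big)b_{uv},\qquad
\tau\big((s,u),(t,v)\big)=\frac{\langle\Sg_{su},\Sg_{tv}\rangle}{d}.
\end{equation}
The entries of $d\,\cL b$ are the traces of the blocks of $\Sg(b\otimes\Id_d)\Sg$. Hence $\cL$ is self-adjoint on symmetric matrices, and
\[
\langle b,\cL b\rangle=d^{-1}|\Sg^{1/2}(b\otimes\Id_d)\Sg^{1/2}|_F^2\in\big[c_0^2|b|_F^2,\ C_0^2|b|_F^2\big].
\]
Put $\Pi b=PbP$ with $P=I_N-N^{-1}11^\top$, and let $\cL_0$ be the restriction of $\Pi\cL$ to $\mathcal B$.

Let $\mathcal G$ consist of the matrices in $\mathcal B$ whose $(s,t)$ entry depends only on $(k(s),k(t))$. Let $\mathcal H=\{H\in\mathcal G:H\succeq0,\ \tr H=1\}$. Then $\Theta/S\in\mathcal H$ whenever $S>0$. Define
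\begin{equation}\label{eq.I}
\cI=\min_{H\in\mathcal H}\langle H,\cL_0^{-1}H\rangle,\qquad b_*=\cL_0^{-1}H_*,
\end{equation}
where $H_*$ is the minimizer. We have $c\le\cI\le C$, and the first-order condition at $H_*$ gives
\begin{equation}\label{eq.saddle}
\langle b_*,H\rangle\ge\cI=\langle b_*,\cL b_*\rangle\quad\text{for all }H\in\mathcal H.
\end{equation}
By the Cauchy--Schwarz inequality, $\langle b,H_*\rangle\le\sqrt{\cI\langle b,\cL b\rangle}$ for every $b\in\mathcal B$. So $b_*$ maximizes the worst-case ratio of mean shift to null standard deviation over $H_1(\rho)$, and the maximum is $\rho\sqrt\cI$. This is a minimum variance calculation in the style of \citet{R71}.

\begin{remark}\label{rem.ex}
In Example \ref{ex.main}, let $u_s=\pm N^{-1/2}$ according to the group, and $u'_s=\chi_su_s$. Then $\mathcal H=\{uu^\top\}$ and $(\cL b)_{st}=(1+\beta^2\chi_s\chi_t)b_{st}$, so
\[
b_*=\frac{uu^\top-\beta^2u'u'^\top}{1-\beta^4},\qquad\cI=\frac1{1-\beta^4}.
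\]
A matrix $b=ww^\top$, which reweights single observations, has $\langle b,\cL b\rangle\ge|w|^4$. Its ratio is therefore at most $\rho$, the value for the usual choice $w=u$.
\end{remark}

\subsection{Learning the weights and constructing the test}

The matrices $\Sg_{su}$ cannot be estimated, but $b_*$ depends only on their inner products $\tau$. If $s,u$ are far from $t,v$, then $d^{-1}(\e_s^\top\e_t)(\e_u^\top\e_v)$ is nearly unbiased for $\tau((s,u),(t,v))$, with noise of order one. Moreover, $\tau$ is a positive semi-definite kernel with bounded diagonal. It is therefore close in mean square to a kernel of bounded rank, however irregularly the covariances vary. This fact takes the place of smoothness in time.

\begin{algo}\label{alg}
Choose an integer $\ell\ge2$. Put $L=\lceil\sqrt{\log\ell}\,\rceil$ and $\lambda=\ell^{-3}$. Let $\varphi$ be the continuous function equal to $0$ on $(-\infty,\lambda]$, linear on $[\lambda,2\lambda]$, and equal to $x^{-1/2}$ on $[2\lambda,\infty)$.
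\begin{enumerate}
\item \emph{Blocks.} Put $q=\lceil\log N\rceil$, $h=\lfloor N/q^2\rfloor$, $B=\lfloor h/q\rfloor$ and $m=qh$. Cut each group into as many consecutive stretches of length $B+h$ as possible. The last $h$ indices of a stretch form a block.

\item \emph{Splitting.} In each group $k$, reserve the first $4q$ blocks as four batches of $q$ blocks. Let $\wh\bmu_k^{(j)}$ be the mean of batch $j$, and $\br_s^{(j)}=\x_s-\wh\bmu_{k(s)}^{(j)}$. From all unreserved blocks, draw $q$ \emph{anchor} blocks uniformly without replacement. The others are the \emph{test} blocks $D_1,\dots,D_n$, with union $D$.

\item \emph{Noisy kernel.} A \emph{pair} is $p=(s,u)$ with $s,u$ in one block and $|s-u|\le\ell$. Let $\cA$ and $\cP$ be the sets of pairs in anchor blocks and in test blocks. For $s,t$ in different unreserved blocks put
\[
W_{st}=\big(\br_s^{(1)\top}\br_t^{(2)}+\br_s^{(2)\top}\br_t^{(1)}\big)/(2\sqrt d),
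\]
and put $W_{st}=0$ within a block. Set $\wh\tau((s,u),(t,v))=W_{st}W_{uv}$.

\item \emph{Features.} Form $\wh{\mathsf T}=m^{-1}(\wh\tau(a,a'))_{a,a'\in\cA}$ and, for $p\in\cP$, the vector $\wh{\mathsf t}_p=m^{-1/2}(\wh\tau(p,a))_{a\in\cA}$. Let $\wh f_p$ be the projection of $y_p=\varphi(\wh{\mathsf T})\wh{\mathsf t}_p$ onto the centred ball of radius $\ell$.

\item \emph{Weights.} For a family $f=(f_p)_{p\in\cP}$, define $\cL_f$ as in \eqref{eq.L}, with kernel $f_p^\top f_{p'}$ on $\cP\times\cP$ and zero elsewhere. Put $\Pi_Db=P_DbP_D$, where $P_D=\mathrm{diag}(1_D)-|D|^{-1}1_D1_D^\top$. For $H\in\mathcal G$, let $b_H[f]$ be the result of $L^2$ steps of
\begin{equation}\label{eq.iter}
b\ \longleftarrow\ b+L^{-1}\Pi_D(H-\cL_fb),
\end{equation}
started at $b=0$. Write $\wh b_H=b_H[\wh f]$. Let $\wh H$ minimize $\langle H,\wh b_H\rangle$ over $\mathcal H$, and put $\wh b=\wh b_{\wh H}$.

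\item \emph{Decision.} Compute $\wh Z_{ij}=d^{-1/2}\sum_{s\in D_i,\,t\in D_j}\wh b_{st}\,\br_s^{(3)\top}\br_t^{(4)}$ and
\[
\wh Q=Q(\wh b)-\sum_i\wh Z_{ii},\qquad\wh V=2\sum_{i\ne j}\wh Z_{ij}^2.
\]
Reject $H_0$ if $\wh Q>z\wh V^{1/2}$.
\end{enumerate}
\end{algo}

The test is invariant, and $|D|/N\to1$. The map $H\mapsto b_H[f]$ is linear and takes values in $\mathcal B$, so finding $\wh H$ is a problem of fixed dimension. Neither $\wh b$ nor $\wh V$ depends on the means.

\section{Analysis of optimally weighted quadratic forms}\label{sec.quad}

\subsection{Dependence conditions}

Let $(e_s)_{s\in\mathbf Z}$ be independent random elements, and suppose $\e_s=g_s(\dots,e_{s-1},e_s)$. The functions $g_s$ need not be related to one another. Let $\e_s(j)$ be the vector obtained when $e_{s-j}$ is replaced by an independent copy. The following condition is due to \citet{Z25} and builds on \citet{Wu05}.

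\begin{definition}
Put $\delta_j=\sup_{s,\,|\ba|=1}\|\ba^\top(\e_s-\e_s(j))\|_M$. The errors are \emph{$(M,\alpha)$-short-range dependent} if $\sup_{s,\,|\ba|=1}\|\ba^\top\e_s\|_M\le C_0$ and $\sum_{i\ge j}\delta_i\le C_0(1+j)^{-\alpha}$ for all $j\ge0$.
\end{definition}

\noindent\textbf{Assumption 2.} The errors are $(M,\alpha)$-short-range dependent with $M>8$ and $\alpha>3/2$.

\smallskip\noindent\textbf{Assumption 3.} $\Var(\e_s^\top\bA\e_u)\le C_0|\bA|_F^2$ for all $s,u$ and all $d\times d$ matrices $\bA$.

\smallskip\noindent\textbf{Assumption 4.} $c_0N\le d\le C_0N^\kappa$ for a fixed $\kappa<2\alpha-2$.

\begin{remark}
Assumption 2 concerns the concatenated series. It covers independent groups, by letting $e_s$ carry one innovation for each group, and also consecutive periods of a single series. For $d\asymp N$ we need $\alpha>3/2$, where the test of \citet{Z25} needs $\alpha>14$. On the other hand, that paper does not impose Assumption 3, and it bounds the variance of its statistic from below in place of the eigenvalues of $\Sg$.

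Given Assumption 1, Assumption 3 holds for Gaussian series, and for time-varying linear processes whose innovations have independent standardized coordinates with bounded fourth moments. It also holds for $\e_s=\bA_s\boldsymbol\eta_s$ with $|\bA_s|_{\op}\le C$, if the coordinates of $\boldsymbol\eta$ are independent, possibly nonlinear, centred series with bounded fourth moments.
\end{remark}

\subsection{Quadratic forms with estimated weights}

The weight $\wh b_{st}$ depends on $\x_s$ and $\x_t$. Sample splitting cannot avoid this, since the other observations need not say anything about the covariances at times $s$ and $t$. Consistency of $\wh b$ is not enough either: the Cauchy--Schwarz inequality bounds the effect of an error in the weights only by $N$ times its Frobenius norm. The next theorem shows that the weights nevertheless act as if they were deterministic.

\begin{theorem}\label{thm.weights}
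Suppose Assumptions 1--4 hold. There are $\ell_0$ and numbers $\omega_\ell\to0$, depending only on the constants in the assumptions, with the following property. For each fixed $\ell\ge\ell_0$ there is $b^\circ\in\mathcal B$, determined by $\Sg$ and the positions of the anchor blocks, such that
\begin{equation}\label{eq.cons}
|b^\circ-b_*|_F\le\omega_\ell+o_p(1),\qquad|\wh b-b^\circ|_F=o_p(1).
\end{equation}
Put $V=2\langle b^\circ,\cL b^\circ\rangle$. For every sequence of means,
\begin{equation}\label{eq.expand}
\wh Q=\frac{\langle\wh b,\Theta\rangle}{\sqrt d}+V^{1/2}\xi_N+o_p\Big(1+\frac S{\sqrt d}\Big),\qquad\wh V=V+o_p(1),
\end{equation}
where $\xi_N$ converges in distribution to $N(0,1)$.
\end{theorem}

\subsection{Comparison of Gram matrices}

An invariant test may use any nonlinear function of the inner products. To bound its power, we show that a small change of covariance is visible in a Gram matrix essentially only through the mean of that matrix. The covariance of a random matrix means the covariance of the vector of its entries.

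\begin{theorem}\label{thm.gram}
Let $X_0,X_1$ be centred Gaussian $n\times d$ matrices whose covariances $\Sg_0,\Sg_1$ have eigenvalues in $[c_0,C_0]$. If $\E[X_0X_0^\top]=\E[X_1X_1^\top]$, then
\[
d_{\mathrm{TV}}\big(X_0X_0^\top,\ X_1X_1^\top\big)\le C\sqrt{n/d}\ |\Sg_1-\Sg_0|_F,
\]
where $C$ depends only on $c_0$ and $C_0$.
\end{theorem}

Neither the rows nor the columns need be independent. For the matrices $X_0,X_1$ themselves, the corresponding bound lacks the factor $\sqrt{n/d}$.

\section{Asymptotic power and optimality of the test}\label{sec.asym}

The first result gives the whole power function of Algorithm \ref{alg}. Put
\[
\Lambda=\langle b_*,\Theta\rangle/\sqrt{2d\,\cI}.
\]

\begin{theorem}[Adaptation]\label{thm.power}
The following statements hold uniformly over all means and all error laws satisfying Assumptions 1--4 with given constants.
\begin{enumerate}
\item For each sufficiently large fixed $\ell$, the size of the test tends to $\alpha_0$, and
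\[
\big|\mathbf{Pr}(\text{reject }H_0)-\Phi(\Lambda-z)\big|\le C\omega_\ell+o(1).
\]
\item There is a sequence $\ell_N\to\infty$, depending only on those constants, for which $\mathbf{Pr}(\text{reject }H_0)=\Phi(\Lambda-z)+o(1)$. In particular, for every $\rho>0$,
\begin{equation}\label{eq.attain}
\inf_{H_1(\rho)}\mathbf{Pr}(\text{reject }H_0)=\Phi(\rho\sqrt\cI-z)+o(1).
\end{equation}
Every sequence that tends to infinity more slowly has the same property.
\end{enumerate}
\end{theorem}

The next theorem bounds the power of all invariant tests. They include the test of \citet{CQ10}, ridge-regularized Hotelling tests, and all tests built from interpoint distances. No decay of dependence is needed.

\begin{theorem}[Power envelope]\label{thm.envelope}
Suppose the errors are Gaussian, Assumption 1 holds, and $d\to\infty$. Fix $\rho>0$. Let $\psi_N$ be invariant, possibly randomized tests, which may depend on $\Sg$ and $\rho$. If their size under this $\Sg$ is at most $\alpha_0+o(1)$, then
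\[
\inf_{H_1(\rho)}\E\psi_N\le\Phi(\rho\sqrt\cI-z)+C\rho\sqrt{N/d}+o(1).
\]
\end{theorem}

Combining the two theorems gives the main conclusion.

\begin{corollary}[Efficiency]
Along every sequence of Gaussian models satisfying Assumptions 1, 2 and 4 with $d/N\to\infty$, and for every $\rho>0$, Algorithm \ref{alg} with $\ell=\ell_N$ is asymptotically maximin for \eqref{eq.H} among invariant tests of asymptotic level $\alpha_0$. The competitors may know $\Sg$.
\end{corollary}

\begin{remark}
The bound is attained at each $\Sg$, not only at the least favourable member of a class. Invariance expresses ignorance of the orientation of the noise. Indeed, suppose a translation-invariant test keeps its level under every rotation of the errors. Averaging it over the orthogonal group shows that its worst-case power, over $H_1(\rho)$ and those rotations, obeys the same bound.

Theorem \ref{thm.envelope} does not follow from the bound for a fully known covariance. In Example \ref{ex.main}, a non-invariant test that knows $\bJ$ and the regimes has limiting power $\Phi(\rho/(1-\beta^2)-z)$, which is strictly larger.
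\end{remark}

\begin{proposition}\label{prop.sharp}
In Example \ref{ex.main}, suppose $d/N$ tends to a positive finite limit, and fix $\rho>0$. There are invariant tests $\psi_N$, depending on $\Sg$, with size at most $\alpha_0+o(1)$ and
\[
\liminf_{N\to\infty}\ \inf_{H_1(\rho)}\E\psi_N>\Phi(\rho\sqrt\cI-z).
\]
\end{proposition}

\section{Conclusion}\label{sec.concl}

In high dimensions, non-stationarity can be used to gain power without being modelled. The inner products between the unknown autocovariance matrices can be learned from one realization, and they determine the best quadratic form. For Gaussian series with $d/N\to\infty$, this form is asymptotically maximin among invariant tests.

Two matters remain open. When $d\asymp N$, our test matches the best quadratic form, but we determine the invariant envelope only up to $C\rho\sqrt{N/d}$. Also, the tuning of Algorithm \ref{alg} was chosen for the proofs. The sequence $\ell_N$ comes from a diagonal argument, and we have not studied finite-sample performance.

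\appendix
\numberwithin{equation}{section}

\section{Proofs of the results in Section \ref{sec.quad}}

\subsection{Proof of Theorem \ref{thm.weights}}

We first study the weights built from noiseless features. We then analyze the algorithm when the blocks are independent, and finally remove that restriction. Throughout, $\ell$ is fixed as $N\to\infty$.

\medskip\noindent\textbf{1. Basic bounds.}
Put $\gamma_j=C(1+|j|)^{-\alpha}$ with $C$ large enough. Lemma A.1 of \citet{Z25} gives, for deterministic vectors,
\begin{equation}\label{eq.lin}
\Big\|\sum_s\ba_s^\top\e_s\Big\|_M\le C\Big(\sum_s|\ba_s|^2\Big)^{1/2},\quad
\big\|\ba^\top(\e_s-\E[\e_s\mid e_{s-j},\dots,e_s])\big\|_M\le\gamma_j|\ba|.
\end{equation}
Suppose a random vector satisfies $\|\ba^\top\mathbf y\|_M\le\sigma|\ba|$ for all $\ba$, and $\mathbf y'$ is independent of it. Minkowski's inequality and conditioning give
\begin{equation}\label{eq.dir}
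\big\||\mathbf y|\big\|_M\le\sigma\sqrt d,\qquad\|\mathbf y^\top\mathbf y'\|_M\le\sigma\big\||\mathbf y'|\big\|_M.
\end{equation}
This applies to $\e_s$ with $\sigma=C$, and to $\bar\e_k^{(j)}=\wh\bmu_k^{(j)}-\bmu_k$ with $\sigma=Cm^{-1/2}$. For $u<s$, the vector $\E[\e_s\mid e_{u+1},\dots,e_s]$ is centred and independent of $\e_u$. Splitting $\e_s$ into this vector and a remainder, we get
\begin{equation}\label{eq.cov}
|\Sg_{su}|_{\op}\le\gamma_{s-u},\qquad\|\e_s^\top\e_u\|_{M/2}\le C\sqrt d+d\gamma_{s-u}.
\end{equation}
These bounds also hold for $s=u$. In particular $|\tau((s,u),(t,v))|\le\gamma_{s-u}\gamma_{t-v}$. Any operator of the form \eqref{eq.L} whose kernel obeys this bound has norm at most $C$, both for $|\cdot|_F$ and for $|\cdot|_\infty$.

From now on $H\in\mathcal G$ and $|H|_F\le1$, so that $|H|_\infty\le C/N$.

\begin{lemma}\label{lem.stab}
If $|f_p|,|f'_p|\le\ell$ for all $p$, then $|b_H[f]|_\infty\le C_\ell/N$ and
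\[
|b_H[f]-b_H[f']|_F\le C_\ell\,\mathrm{dist}(f,f'),\qquad\mathrm{dist}(f,f')^2=N^{-1}\sum_{p\in\cP}|f_p-f'_p|^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be an operator of the form \eqref{eq.L} with a kernel $\mathsf k$ supported on $\cP\times\cP$. Each entry of $\mathcal Kb$ has at most $(2\ell+1)^2$ terms, so
\begin{equation}\label{eq.kernel}
|\mathcal Kb|_F^2\le(2\ell+1)^2|b|_\infty^2\sum_{p,p'\in\cP}\mathsf k(p,p')^2.
\end{equation}
Hence $|(\cL_f-\cL_{f'})b|_F\le C_\ell N|b|_\infty\,\mathrm{dist}(f,f')$. Also, $\cL_f$ and $\Pi_D$ have norm at most $C_\ell$ for both $|\cdot|_F$ and $|\cdot|_\infty$. Both claims follow by induction over the steps of \eqref{eq.iter}.
\end{proof}

\noindent\textbf{2. Noiseless weights.}
Let $\mathbb H$ be the space of $d\times d$ matrices with inner product $\langle\cdot,\cdot\rangle_d=d^{-1}\langle\cdot,\cdot\rangle$. Write $\Sg_p=\Sg_{su}$ for $p=(s,u)$, and define operators on $\mathbb H$ by
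\[
\Gamma_\cA=\frac1m\sum_{a\in\cA}\Sg_a\langle\Sg_a,\cdot\rangle_d,\qquad
\Gamma_\cP=\frac1{|D|}\sum_{p\in\cP}\Sg_p\langle\Sg_p,\cdot\rangle_d.
\]
Each is an average over blocks of positive operators with trace at most $\sum_{j\in\mathbf Z}\gamma_j^2\le C$. Let $\bar\Gamma$ be the average over all unreserved blocks. Random sampling gives $\E|\Gamma_\cA-\bar\Gamma|_F^2\le C/q$. Since the anchors form a fraction $O(1/q)$ of the blocks, $|\Gamma_\cP-\bar\Gamma|_F\le C/q$. So $|\Gamma_\cA-\Gamma_\cP|_F\le q^{-1/4}$ with probability tending to one. We fix any sequence of anchor positions with this property.

Define $\Psi:\mathbf R^{\cA}\to\mathbb H$ by $\Psi y=m^{-1/2}\sum_ay_a\Sg_a$. The noiseless versions of the objects in step 4 are
\[
\mathsf T=\Psi^*\Psi,\qquad\mathsf t_p=\Psi^*\Sg_p,\qquad f^\circ_p=\varphi(\mathsf T)\mathsf t_p.
\]
Since $\Psi\Psi^*=\Gamma_\cA$, we have
\[
f_p^{\circ\top}f^\circ_{p'}=\tau(p,p')-\langle\Sg_p,\mathcal R\Sg_{p'}\rangle_d,\qquad\mathcal R=I-\Gamma_\cA\varphi(\Gamma_\cA)^2.
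\]
The choice of $\varphi$ gives $0\preceq\mathcal R\preceq I$ and $\mathcal R\Gamma_\cA\mathcal R\preceq2\lambda I$. Thus $|f^\circ_{(s,u)}|\le\gamma_{s-u}$, and $\cL_{f^\circ}$ has norm at most $C$, independently of $\ell$. Take $\ell_0\ge\gamma_0$, and put $b^\circ_H=b_H[f^\circ]$.

\begin{lemma}\label{lem.ideal}
For large $\ell$, uniformly in $H$,
\[
|b^\circ_H-\cL_0^{-1}H|_F\le\omega'_\ell+o(1),\qquad\omega'_\ell=Ce^{-cL}+Ce^{CL}\ell^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\cL^\cP$ have kernel $\tau$ restricted to $\cP\times\cP$. All but $o(N)$ indices lie in $D$ at distance more than $\ell$ from the ends of their block. For such $s,t$, the $(s,t)$ entry of $(\cL-\cL^\cP)b$ is at most $C\ell^{1-\alpha}|b|_\infty$ in absolute value. The other entries are at most $C|b|_\infty$. Next,
\[
|D|^{-2}\sum_{p,p'\in\cP}\langle\Sg_p,\mathcal R\Sg_{p'}\rangle_d^2
=\tr(\mathcal R\Gamma_\cP\mathcal R\Gamma_\cP)\le(2\lambda+q^{-1/4})\tr\Gamma_\cP.
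\]
Apply \eqref{eq.kernel} to $\cL^\cP-\cL_{f^\circ}$, and recall that $\lambda=\ell^{-3}$ and $\alpha>3/2$. We obtain
\begin{equation}\label{eq.Lapprox}
|(\cL-\cL_{f^\circ})b|_F\le\big(C\ell^{-1/2}+o(1)\big)N|b|_\infty.
\end{equation}
Also $|(\Pi_D-\Pi)b|_F=o(N|b|_\infty)$, because $|D|/N\to1$.

Consider the exact iteration $b^{j+1}=b^j+L^{-1}\Pi(H-\cL b^j)$ with $b^0=0$. If $L\ge C_0^2$, the spectral bounds on $\cL_0$ give $|b^{L^2}-\cL_0^{-1}H|_F\le Ce^{-cL}$. By induction, $N|b^j|_\infty\le Ce^{CL}$ for $j\le L^2$. Let $\Delta^j$ be the $j$th iterate of \eqref{eq.iter} with $f=f^\circ$, minus $b^j$. Then
\[
\Delta^{j+1}=(I-L^{-1}\Pi_D\cL_{f^\circ})\Delta^j+L^{-1}\Pi_D(\cL-\cL_{f^\circ})b^j+L^{-1}(\Pi_D-\Pi)(H-\cL b^j).
\]
The first operator has norm at most $1+C/L$. So \eqref{eq.Lapprox} gives $|\Delta^{L^2}|_F\le Ce^{CL}\ell^{-1/2}+o(1)$.
\end{proof}

Our choice of $L$ makes $\omega'_\ell\to0$. For large $\ell_0$ and $N$, the quadratic form $\langle H,b_H^\circ\rangle$ is therefore at least $c|H|_F^2$ on $\mathcal G$. Let $H^\circ$ be its minimizer over $\mathcal H$, and define $b^\circ=b^\circ_{H^\circ}$.

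If a quadratic form $J\ge c|\cdot|_F^2$ is minimized over a convex set at $H'$, then on that set
\begin{equation}\label{eq.convex}
J(H)\ge J(H')+c|H-H'|_F^2.
\end{equation}
Hence $|H^\circ-H_*|_F\le C\sqrt{\omega'_\ell}+o(1)$. This proves the first part of \eqref{eq.cons}, with $\omega_\ell=C\sqrt{\omega'_\ell}$. For large $\ell_0$ and $N$ it also gives $c\le V\le C$.

\medskip\noindent\textbf{3. Independent blocks.}
For an $N\times N$ matrix $b$ define
\begin{align*}
Z_{ij}(b)&=d^{-1/2}\sum_{s\in D_i,\,t\in D_j}b_{st}\,\e_s^\top\e_t,\\
E_{ij}(b)&=d^{-1/2}\sum_{s\in D_i,\,t\in D_j}b_{st}\big(\br_s^{(3)\top}\br_t^{(4)}-\e_s^\top\e_t\big),
\end{align*}
and the seminorm
\[
\sn b=\Big|\sum_{i\ne j}Z_{ij}(b)\Big|+\Big(\sum_{i\ne j}Z_{ij}(b)^2\Big)^{1/2}.
\]
In Lemmas \ref{lem.clt}--\ref{lem.key}, each block is generated from its own independent copy of the innovation sequence. So the blocks are independent, and each keeps its original law.

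\begin{lemma}\label{lem.clt}
For deterministic $b$ we have $\E\sn b^2\le C|b|_F^2$. Moreover,
\[
\xi_N:=V^{-1/2}\sum_{i\ne j}Z_{ij}(b^\circ)\to N(0,1)\ \text{in distribution},\qquad2\sum_{i\ne j}Z_{ij}(b^\circ)^2=V+o_p(1).
\]
\end{lemma}

\begin{proof}
Let $b^{ij}$ be the $D_i\times D_j$ submatrix of $b$. For $i\ne j$, apply \eqref{eq.lin} conditionally on block $j$, and then to each coordinate of $\sum_{t\in D_j}b_{st}\e_t$. This gives $\|Z_{ij}(b)\|_M\le C|b^{ij}|_F$. The variable $Z_{ij}(b)$ has mean zero given either block, so different unordered pairs $\{i,j\}$ give uncorrelated terms. The first claim follows.

Now write $Z_{ij}=Z_{ij}(b^\circ)=Z_{ji}$. Since $|b^\circ|_\infty\le C_\ell/N$, both $|b^{\circ ij}|_F$ and $\|Z_{ij}\|_4$ are at most $C_\ell/n$. The sum $\sum_{i\ne j}\E Z_{ij}^2$ consists of the terms $b^\circ_{st}b^\circ_{uv}\tau((s,u),(t,v))$ of $\langle b^\circ,\cL b^\circ\rangle$ in which $s,u$ share one block and $t,v$ share another. Each other nonzero term has $|s-u|>B$, or $|t-v|>B$, or all four indices in one block. Those terms total $O(B^{1-\alpha}+1/n)$. Therefore
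\[
\Var\Big(\sum_{i\ne j}Z_{ij}\Big)=2\sum_{i\ne j}\E Z_{ij}^2=V+o(1).
\]
Disjoint pairs are independent, so $\Var(\sum_{i\ne j}Z_{ij}^2)=O(1/n)$. This proves the last claim.

By Proposition 3.2 of \citet{dJ87}, such a degenerate sum is asymptotically normal if the sums over distinct indices of $\E Z_{ij}^4$, of $\E Z_{ij}^2Z_{ik}^2$ and of $\E Z_{ij}Z_{jk}Z_{kl}Z_{li}$ are all negligible relative to its squared variance. The first two sums are $O(n^{-2})$ and $O(n^{-1})$. Let $\Sg^i$ be the covariance of block $i$. A term of the third sum equals
\[
d^{-2}\tr\big[\Sg^i(b^{\circ ij}\otimes\Id_d)\Sg^j(b^{\circ jk}\otimes\Id_d)\Sg^k(b^{\circ kl}\otimes\Id_d)\Sg^l(b^{\circ li}\otimes\Id_d)\big].
\]
Bound two of the Kronecker factors in Frobenius norm, and all other factors in operator norm. The term is $O(d^{-1}n^{-4})$, so the third sum is $O(1/d)$.
\end{proof}

Let $\cF$ be generated by the anchor blocks and by batches 1 and 2. Put $\eta^2=m^{4/M-1}$. Since $M>8$, $m\asymp N/q$ and $d\ge c_0N$,
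\begin{equation}\label{eq.eta}
\eta\to0,\qquad N\eta^2=o(\sqrt d).
\end{equation}

\begin{lemma}\label{lem.feat}
Fix $\delta>0$. There is an event $\mathcal E\in\cF$ of probability at least $1-\delta$ on which the following holds, with $C_\ell$ also depending on $\delta$. The matrix $\varphi(\wh{\mathsf T})$ has rank at most $C_\ell$. In an $\cF$-measurable orthonormal basis of its range, each coordinate of each $y_{(s,u)}$ has the form
\begin{equation}\label{eq.form}
\e_s^\top\bA\e_u+\ba^\top\e_s+\ba'^\top\e_u+a_0,
\end{equation}
where the coefficients are $\cF$-measurable, $|\bA|_*\le C_\ell$, and $|\bA|_F+|\ba|+|\ba'|\le C_\ell\eta$.

In addition, $\mathrm{dist}(\wh f,f^\circ)=o_p(1)$.
\end{lemma}

\begin{proof}
For $s,t$ in different unreserved blocks, $W_{st}=\e_s^\top\bz_t+\iota_{k(s),t}$, where
\[
\bz_t=\frac{\br_t^{(1)}+\br_t^{(2)}}{2\sqrt d},\qquad
\iota_{k,t}=-\frac{\bar\e_k^{(1)\top}\br_t^{(2)}+\bar\e_k^{(2)\top}\br_t^{(1)}}{2\sqrt d}.
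\]
By \eqref{eq.dir}, we have $\||\bz_t|\|_M\le C$, $\|\iota_{k,t}\|_M\le Cm^{-1/2}$, and
\begin{equation}\label{eq.W}
\|d^{-1/2}\e_s^\top\e_t\|_M\le C,\qquad\|W_{st}-d^{-1/2}\e_s^\top\e_t\|_M\le Cm^{-1/2}.
\end{equation}
By \eqref{eq.dir}, \eqref{eq.cov} and $d\ge cm$, all anchor indices satisfy $\|\bz_t^\top\bz_{t'}\|_{M/2}\le C(m^{-1/2}+\gamma_{t-t'})$. So for each $(t,v)\in\cA$, the sum
\[
\Xi_{tv}=\sum_{(t',v')\in\cA}|\bz_t^\top\bz_{t'}|\,|\bz_v^\top\bz_{v'}|
\]
has $L^{M/4}$ norm at most $C_\ell$. By Markov's inequality, there is an event $\mathcal E\in\cF$ of probability at least $1-\delta$ on which each of
\[
|\wh{\mathsf T}|_F,\quad\frac1m\sum_{(t,v)\in\cA}|\bz_t|^2|\bz_v|^2,\quad\sum_k\sum_{(t,v)\in\cA}\iota_{k,t}^2|\bz_v|^2,\quad m^{-4/M}\max_{(t,v)\in\cA}\Xi_{tv}
\]
is at most $C_\ell$. The first quantity bounds the number of eigenvalues of $\wh{\mathsf T}$ above $\lambda$.

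A coordinate of $y_{(s,u)}$ equals $m^{-1/2}\sum_{(t,v)\in\cA}\theta_{tv}W_{st}W_{uv}$, with $\theta$ being $\cF$-measurable and $|\theta|\le\lambda^{-1/2}$. It has the form \eqref{eq.form} with $\bA=m^{-1/2}\sum\theta_{tv}\bz_t\bz_v^\top$. By the Cauchy--Schwarz inequality, the second and third quantities give $|\bA|_*\le C_\ell$ and $|\ba|+|\ba'|\le C_\ell m^{-1/2}$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so $|\bA|_F^2\le m^{-1}|\theta|^2\max\Xi_{tv}\le C_\ell\eta^2$. This proves the first part. By Assumption 3, on $\mathcal E$,
\begin{equation}\label{eq.vary}
\E\big[\,|y_p-\E[y_p\mid\cF]|^2\mid\cF\big]\le C_\ell\eta^2.
\end{equation}

For the second part, put $\mathbf Y_{(s,u)}=\e_s\e_u^\top-\Sg_{su}\in\mathbb H$. By Assumption 3, its covariance operator on $\mathbb H$ has norm at most $C/d$. Together with \eqref{eq.W}, this gives, for pairs in different blocks,
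\begin{equation}\label{eq.tauhat}
\big\|\wh\tau(p,p')-\tau(p,p')-\langle\mathbf Y_p,\mathbf Y_{p'}\rangle_d\big\|_2\le Cm^{-1/2},\qquad\|\langle\mathbf Y_p,\mathbf Y_{p'}\rangle_d\|_4\le C.
\end{equation}
The second bound holds because $\langle\mathbf Y_p,\mathbf Y_{p'}\rangle_d$ is obtained from $d^{-1}(\e_s^\top\e_t)(\e_u^\top\e_v)$ by adding and subtracting conditional expectations.

Let $\mathsf Y$ have entries $m^{-1}\langle\mathbf Y_a,\mathbf Y_{a'}\rangle_d$ for $a,a'\in\cA$ in different blocks, and zero otherwise. Then $\E|\wh{\mathsf T}-\mathsf T-\mathsf Y|_F^2\le C_\ell(1/m+1/q)$. Expand $m^4\,\E\tr\mathsf Y^4$. A term involving four different blocks is the trace of a product of four covariance operators on a space of dimension $d^2$, and so is $O(d^{-2})$. There are $O(m^4/q)$ other terms, each $O(1)$. Hence $|\wh{\mathsf T}-\mathsf T|_{\op}=o_p(1)$. Since $|\mathsf T|_{\op}\le C$, polynomial approximation of $\varphi$ gives $|\varphi(\wh{\mathsf T})-\varphi(\mathsf T)|_{\op}=o_p(1)$.

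For $p\in\cP$ and $a\in\cA$, the variable $\langle\mathbf Y_p,\mathbf Y_a\rangle_d$ has mean zero given $\cF$. So \eqref{eq.tauhat} gives $\E\big|\E[\wh{\mathsf t}_p\mid\cF]-\mathsf t_p\big|^2\le C_\ell/m$. Now write
\[
y_p-f^\circ_p=\big(y_p-\E[y_p\mid\cF]\big)+\varphi(\wh{\mathsf T})\big(\E[\wh{\mathsf t}_p\mid\cF]-\mathsf t_p\big)+\big(\varphi(\wh{\mathsf T})-\varphi(\mathsf T)\big)\mathsf t_p.
\]
Using \eqref{eq.vary} and $|\mathsf t_p|\le C$, and letting $\delta\to0$, we get $\mathrm{dist}(y,f^\circ)=o_p(1)$. The projection in step 4 is a contraction that fixes $f^\circ_p$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem.key}
For deterministic $H$, and deterministic vectors with $|\bnu_k|\le N^{-1/2}$, each of the following is $o_p(1)$:
\begin{gather*}
\mathrm{(a)}\ |\wh b_H-b^\circ_H|_F,\qquad\mathrm{(b)}\ \sn{\wh b_H-b^\circ_H},\\
\mathrm{(c)}\ \sum_i|E_{ii}(\wh b_H)|+\Big(\sum_{i\ne j}E_{ij}(\wh b_H)^2\Big)^{1/2},\qquad
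\mathrm{(d)}\ d^{-1/4}\sum_{s,t}(\wh b_H)_{st}\,\e_s^\top\bnu_{k(t)}.
\end{gather*}
\end{lemma}

\begin{proof}
Part (a) follows from Lemmas \ref{lem.stab} and \ref{lem.feat}. For the rest it suffices to work on $\mathcal E$, since $\delta$ is arbitrary. All expectations in this proof are conditional on $\cF$.

\emph{A representation of bounded rank.} Let $F_j$ be the $N\times N$ matrix whose $(s,u)$ entry is the $j$th coordinate of $\wh f_{(s,u)}$ in the basis of Lemma \ref{lem.feat}, and is zero outside $\cP$. There are at most $C_\ell$ such matrices. Let $1_k$ be the indicator vector of the part of $D$ in group $k$. Let $\mathcal W$ be the family of vectors $F_{j_1}\cdots F_{j_r}1_k$ with $0\le r\le L^2$. We have
\[
\cL_{\wh f}(ww'^\top)=\sum_j(F_jw)(F_jw')^\top,\qquad P_Dw=w-\mathrm{av}(w)\sum_k1_k,
\]
where $\mathrm{av}(w)=|D|^{-1}\sum_sw_s$. By induction in \eqref{eq.iter},
\begin{equation}\label{eq.rep}
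\wh b_H=N^{-1}\sum_{w,w'\in\mathcal W}\wh c_{ww'}\,ww'^\top.
\end{equation}
Each $\wh c_{ww'}$ is a polynomial in the averages $\mathrm{av}(w'')$, $w''\in\mathcal W$, with degree and $\cF$-measurable coefficients bounded by $C_\ell$.

Each entry $w_s$ is a bounded Lipschitz function, with constants $C_\ell$, of those $y_p$ whose indices lie in the block of $s$ within distance $\ell L^2$ of $s$. Put $\bar w=\E w$ and $w^c=w-\bar w$. By \eqref{eq.vary}, $\|w^c_s\|_2\le C_\ell\eta$. By boundedness, $\|w^c_s\|_4\le C_\ell\eta^{1/2}$.

\emph{Block sums.} Put $\bU_i(w)=\sum_{s\in D_i}w_s\e_s$. These vectors are conditionally independent over $i$. We claim that
\begin{equation}\label{eq.U}
\begin{aligned}
\E\bU_i(\bar w)&=0,&\Cov\bU_i(\bar w)&\preceq C_\ell h\Id_d,\\
|\E\bU_i(w^c)|&\le C_\ell h\eta,\qquad&\Cov\bU_i(w^c)&\preceq o(h)\Id_d.
\end{aligned}
\end{equation}
The first line follows from \eqref{eq.lin}. For a unit vector $\ba$, $|\E[w^c_s\ba^\top\e_s]|\le C_\ell\eta$, which gives the bound on the mean.

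For the last bound, replace the innovation $e_{s-j}$ of the block by an independent copy, where $j\in\mathbf Z$. Expand $\bA$ in \eqref{eq.form} by its singular value decomposition, and use H\"older's inequality and $|\bA|_*\le C_\ell$. This shows that each $y_p$ entering $w_s$, and hence $w_s^c$, changes by at most $C_\ell\gamma_j$ in $L^4$. So $w^c_s\ba^\top\e_s$ changes in $L^2$ by at most $\vartheta_j=C_\ell\min(\gamma_j,\eta^{1/2})$. The Efron--Stein inequality gives
\[
\Var\big(\ba^\top\bU_i(w^c)\big)\le\sum_{t\in\mathbf Z}\Big(\sum_{s\in D_i}\vartheta_{s-t}\Big)^2\le h\Big(\sum_j\vartheta_j\Big)^2,
\]
and $\sum_j\vartheta_j\to0$ by dominated convergence. This proves \eqref{eq.U}.

\emph{Proof of (b).} Let $(\bU_i,\bU'_i)$, $i\le n$, be independent over $i$. Suppose their means have norm at most $C_\ell h\eta$, and their covariances are at most $h\sigma^2\Id_d$ and $h\sigma'^2\Id_d$, with $\sigma,\sigma'\le C_\ell$. Split each vector into its mean and its centred part. Products of centred parts are uncorrelated for different unordered pairs, and have second moment at most $dh^2\sigma^2\sigma'^2$. Since $nh\le N$,
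\[
\frac1{N^2d}\Big\{\E\Big(\sum_{i\ne j}\bU_i^\top\bU'_j\Big)^2+\sum_{i\ne j}\E(\bU_i^\top\bU'_j)^2\Big\}
\le C_\ell\Big(\sigma^2\sigma'^2+\frac{N\eta^2}d+\frac{N^2\eta^4}d\Big).
\]
The last two terms tend to zero by \eqref{eq.eta}. Since $Z_{ij}(ww'^\top)=d^{-1/2}\bU_i(w)^\top\bU_j(w')$, \eqref{eq.U} yields
\[
\sn{N^{-1}(ww'^\top-\bar w\bar w'^\top)}=o_p(1),\qquad\sn{N^{-1}\bar w\bar w'^\top}=O_p(1).
\]
Define $\bar b$ by replacing every $w$ in \eqref{eq.rep} by $\bar w$, also inside the coefficients. The coefficients change by $O_p(\eta)$. Therefore $\sn{\wh b_H-\bar b}$ and $|\wh b_H-\bar b|_F$ are $o_p(1)$. By (a), $|\bar b-b^\circ_H|_F=o_p(1)$. But $\bar b$ is $\cF$-measurable, so Lemma \ref{lem.clt}, applied conditionally, gives $\sn{\bar b-b^\circ_H}=o_p(1)$.

\emph{Proof of (c).} Batches 3 and 4 are independent of each other and of all other quantities in \eqref{eq.rep}. Suppressing group indices, $\sqrt d\,E_{ij}(ww'^\top)$ is a combination of
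\[
h\,\bU_i(w)^\top\bar\e^{(4)},\qquad h\,\bU_j(w')^\top\bar\e^{(3)},\qquad h^2\,\bar\e^{(3)\top}\bar\e^{(4)}
\]
with coefficients bounded by $C_\ell$. By \eqref{eq.U} and $h\le Cd$, we have $\E|\bU_i(w)|^2\le C_\ell dh$. Hence, for all $i,j$,
\[
\|E_{ij}(\wh b_H)\|_2\le C_\ell\frac hN\Big(\sqrt{\frac hm}+\frac hm\Big)\le\frac{C_\ell}{n\sqrt q}.
\]
Summing over the blocks proves (c).

\emph{Proof of (d).} By \eqref{eq.rep}, the double sum is at most $C_\ell\sum_{w,k}|\bnu_k^\top\sum_i\bU_i(w)|$ in absolute value. By \eqref{eq.U} and \eqref{eq.eta}, this is $O_p(1+\sqrt N\eta)=o_p(d^{1/4})$.
\end{proof}

\noindent\textbf{4. Dependent blocks.}
Return to the original series. For each block, replace all innovations that precede its stretch by fresh independent copies, and mark the resulting quantities with a tilde. The new blocks are independent and have the original laws, so part 3 applies to them. By \eqref{eq.lin}, $\|\ba^\top(\e_s-\tilde\e_s)\|_M\le2\gamma_B|\ba|$. Put $\varpi=\sqrt d\,\gamma_B$. Assumption 4 gives
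\[
N\varpi\le CN^{1+\kappa/2-\alpha}q^{3\alpha}\to0.
\]

By the first bound in \eqref{eq.dir} and the Cauchy--Schwarz inequality, any inner product of two errors or residuals, divided by $\sqrt d$, changes by $O(\varpi)$ in $L^4$. By \eqref{eq.W}, each $\wh\tau(p,p')$ then changes by $O(\varpi)$ in $L^2$. The function $\varphi$ is bounded and Lipschitz, and $|\varphi(A)-\varphi(A')|_F\le\mathrm{Lip}(\varphi)|A-A'|_F$ for symmetric matrices. It follows that $\mathrm{dist}(\wh f,\tilde f)=O_p(\varpi)$. Lemma \ref{lem.stab} gives $|\wh b_H-\tilde b_H|_F=O_p(\varpi)$, so (a) holds for the original series.

The quantities in (b)--(d), as well as $\sum_{i\ne j}Z_{ij}(b^\circ)$ and $(\sum_{i\ne j}Z_{ij}(b^\circ)^2)^{1/2}$, are functions of an array $(b_{st}G_{st})$ that are Lipschitz for the entrywise $\ell^1$ norm. Here $G_{st}$ is one of
\[
d^{-1/2}\e_s^\top\e_t\ \text{(different blocks)},\qquad d^{-1/2}\big(\br_s^{(3)\top}\br_t^{(4)}-\e_s^\top\e_t\big),\qquad d^{-1/4}\e_s^\top\bnu_{k(t)}.
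\]
In each case $|\tilde G|_F=O_p(N)$ and $|G-\tilde G|_F=O_p(N\varpi)$. The array therefore changes in $\ell^1$ by at most
\[
|b-\tilde b|_F|\tilde G|_F+|b|_F|G-\tilde G|_F=O_p(N\varpi)=o_p(1).
\]
Thus Lemma \ref{lem.key}, the two limits in Lemma \ref{lem.clt}, and the bound $\sn{b^\circ_H}=O_p(1)$ all hold for the original series.

\medskip\noindent\textbf{5. Completion of the proof.}
The space $\mathcal G$ has fixed dimension, and the weights are linear in $H$. Applying Lemma \ref{lem.key} to an orthonormal basis shows that it holds uniformly in $H$. Then (a) and \eqref{eq.convex} give $|\wh H-H^\circ|_F=o_p(1)$. Since
\[
\wh b-b^\circ=(\wh b_{\wh H}-b^\circ_{\wh H})+b^\circ_{\wh H-H^\circ},
\]
both $|\wh b-b^\circ|_F$ and $\sn{\wh b-b^\circ}$ are $o_p(1)$. This completes \eqref{eq.cons}.

The matrix $\wh b$ lies in $\mathcal B$ and is supported on $D\times D$, and $\wh Z_{ij}=Z_{ij}(\wh b)+E_{ij}(\wh b)$. Therefore
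\[
\wh Q=\frac{\langle\wh b,\Theta\rangle}{\sqrt d}+\sum_{i\ne j}Z_{ij}(\wh b)-\sum_iE_{ii}(\wh b)+\frac2{\sqrt d}\sum_{s,t}\wh b_{st}\,\e_s^\top(\bmu_{k(t)}-\bar\bmu).
\]
The second term is $V^{1/2}\xi_N+o_p(1)$, and the third is $o_p(1)$ by (c). Since $|\bmu_k-\bar\bmu|\le C\sqrt{S/N}$, part (d) shows that the fourth is $o_p(S^{1/2}d^{-1/4})=o_p(1+S/\sqrt d)$. Finally, (c) and $\sn{\wh b-b^\circ}=o_p(1)$ give $\wh V=2\sum_{i\ne j}Z_{ij}(b^\circ)^2+o_p(1)=V+o_p(1)$. This proves \eqref{eq.expand}. \qed

\subsection{Proof of Theorem \ref{thm.gram}}

Put $\Delta=\Sg_1-\Sg_0$. The Kullback--Leibler divergence between the laws of $X_0$ and $X_1$ is at most $C|\Delta|_F^2$. So Pinsker's inequality settles the case $d<40n$, and we assume $d\ge40n$. For $\theta\in[0,1]$, let $X$ be centred Gaussian with covariance $\Sg_\theta=\Sg_0+\theta\Delta$. Write $G=XX^\top$, and let $\sigma$ be the smallest singular value of $X$.

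\medskip\noindent\textbf{1. Negative moments.}
We claim that $\E\sigma^{-8}\le Cd^{-4}$. Adding an independent centred Gaussian matrix to $X$ gives a matrix with independent $N(0,C_0)$ entries. By Jensen's inequality, $\E|X|_{\op}^{20}\le Cd^{10}$.

For a unit vector $a\in\mathbf R^n$, the density of $X^\top a$ is at most $(2\pi c_0)^{-d/2}$. Hence $\mathbf{Pr}(|X^\top a|\le2t\sqrt d)\le(Ct)^d$. Using a $t^2$-net of the unit sphere, for $t$ below a constant,
\[
\mathbf{Pr}(\sigma\le t\sqrt d)\le\mathbf{Pr}(|X|_{\op}>\sqrt d/t)+(3/t^2)^n(Ct)^d\le Ct^{20}+t^{d/2}\le Ct^{20}.
\]
The claim follows by integration.

\medskip\noindent\textbf{2. Changing the vector field.}
Let $f$ be a smooth, compactly supported function on symmetric matrices with $|f|\le1$, and put $F(X)=f(XX^\top)$. Regard $A=\Delta\Sg_\theta^{-1}$ as a linear map on $n\times d$ matrices, and put $Y=A(X)$. The heat equation and Gaussian integration by parts give
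\[
\frac{\mathrm d}{\mathrm d\theta}\E F(X)=\frac12\E\tr(\Delta\nabla^2F)=\frac12\E\langle\nabla F,Y\rangle.
\]
By the chain rule, $\langle\nabla F,Y\rangle$ depends on $Y$ only through $R=(YX^\top+XY^\top)/2$. Put $X^+=G^{-1}X$ and $Y'=RX^+$. Then $Y'X^\top=R$, so $\langle\nabla F,Y\rangle=\langle\nabla F,Y'\rangle$.

Let $\partial_e$ denote differentiation along the matrix unit $e$, and write $|DY'|^2=\sum_e|\partial_eY'|_F^2$. The $L^2$ bound for the Gaussian divergence \citep[Proposition 1.3.1]{N06}, after a linear change of variables, states that
\begin{equation}\label{eq.div}
|\E\langle\nabla F,Y'\rangle|\le C\|F\|_2\big(\E|Y'|_F^2+\E|DY'|^2\big)^{1/2}
\end{equation}
for every field $Y'$ in the Gaussian Sobolev space $W^{1,2}$. Our field is smooth outside the set of rank-deficient matrices. That set has codimension $d-n+1\ge2$, so almost every line parallel to a coordinate axis misses it. Hence $Y'\in W^{1,2}$ provided the right side of \eqref{eq.div} is finite.

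\medskip\noindent\textbf{3. The size of the new field.}
We have $\partial_e(YX^\top)=A(e)X^\top+Ye^\top$. Here $\E|A(e)X^\top|_F^2\le Cn|A(e)|_F^2$ and $\sum_e|Ye^\top|_F^2=n|Y|_F^2$. Therefore $\E|DR|^2\le Cn|\Delta|_F^2$.

The cross-covariance of $Y$ and $X$ is $\Delta$. So the hypothesis of the theorem gives
\[
\E R=\E[X_1X_1^\top]-\E[X_0X_0^\top]=0.
\]
The Gaussian Poincar\'e inequality now yields $\E|R|_F^2\le Cn|\Delta|_F^2$. Both $|R|_F^2$ and $|DR|^2$ are polynomials of degree at most four in a Gaussian vector. By hypercontractivity, their $L^2$ norms are also at most $Cn|\Delta|_F^2$.

Next, $|X^+|_{\op}=1/\sigma$ and
\[
\partial_eY'=(\partial_eR)X^++RG^{-1}e\,(\Id_d-X^\top X^+)-RX^+e^\top X^+.
\]
The matrix $\Id_d-X^\top X^+$ is an orthogonal projection, and $\sum_e|A_1eA_2|_F^2=|A_1|_F^2|A_2|_F^2$ for any matrices $A_1,A_2$. Hence
\[
|Y'|_F^2+|DY'|^2\le C\big(|R|_F^2+|DR|^2\big)\sigma^{-2}+C(d+n)|R|_F^2\,\sigma^{-4}.
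\]
By the Cauchy--Schwarz inequality and part 1, the expectation is at most $C(n/d)|\Delta|_F^2$. Insert this in \eqref{eq.div}, integrate over $\theta$, and take the supremum over $f$. \qed

\section{Proofs of the results in Section \ref{sec.asym}}

\begin{proof}[Proof of Theorem \ref{thm.power}]
For uniformity, it suffices to prove the first statement along an arbitrary sequence of means and error laws. By \eqref{eq.saddle},
\begin{equation}\label{eq.Lambda}
\Lambda\ge S\sqrt{\cI/(2d)},
\end{equation}
with equality when $\Theta=SH_*$. Since $|\Theta|_F\le\tr\Theta=S$, \eqref{eq.cons} gives $|\langle\wh b-b_*,\Theta\rangle|\le(\omega_\ell+o_p(1))S$ and $|V-2\cI|\le C\omega_\ell+o_p(1)$. So \eqref{eq.expand} becomes
\[
\wh Q/\wh V^{1/2}=\xi_N+\Lambda(1+r_N)+o_p(1),\qquad|r_N|\le C\omega_\ell+o_p(1).
\]
Under $H_0$ we have $\Lambda=0$, and the size tends to $\alpha_0$. The power bound follows because $\sup_{\Lambda\ge0}|\Phi(\Lambda(1+r)-z)-\Phi(\Lambda-z)|\le C|r|$ for $|r|\le1/2$.

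For the second statement, choose strictly increasing $N_\ell$ such that the uniform error with parameter $\ell$ is at most $C\omega_\ell+1/\ell$ for all $N\ge N_\ell$. Take $\ell_N=\max\{\ell:N_\ell\le N\}$, or any smaller sequence that tends to infinity. Every matrix $SH$ with $H\in\mathcal H$ equals $\Theta$ for some means, because $d\ge K$ eventually. So \eqref{eq.attain} follows from \eqref{eq.Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.envelope}]
Let the columns of the $N\times(N-1)$ matrix $U$ be an orthonormal basis of $1^\perp$, and put $X=U^\top(\x_1,\dots,\x_N)^\top$. The matrix $XX^\top$ determines the observations up to a rigid motion. Hence $\psi_N$ is a function of $XX^\top$. Under $H_0$, the matrix $X$ is centred with covariance $\Sg'=(U^\top\otimes\Id_d)\Sg(U\otimes\Id_d)$.

Put $\theta=(1+d^{-1/4})\rho\sqrt{2/d}$. Draw the $N\times d$ matrix of means as $\theta^{1/2}H_*^{1/2}Z$, where $Z$ has independent standard normal entries. Its rows are constant within groups. Under this prior, $S$ has mean $\theta d$ and variance at most $2\theta^2d$. By Chebyshev's inequality, $H_1(\rho)$ has prior probability $1-O(d^{-1/2})$. Marginally, $X$ is centred Gaussian with covariance
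\[
\Sg_0=\Sg'+\theta\,(U^\top H_*U)\otimes\Id_d.
\]
Therefore $\inf_{H_1(\rho)}\E\psi_N\le\E_{\Sg_0}\psi_N+o(1)$.

We replace $\Sg_0$ by a covariance that is harder to distinguish from $\Sg'$, namely
\[
\Sg_1=\Sg'+\theta\,\Sg'(b'\otimes\Id_d)\Sg',\qquad b'=U^\top b_*U.
\]
Since $Ub'U^\top=b_*$, the block traces of $\Sg_1-\Sg'$ form the matrix
\[
\theta d\,U^\top(\cL b_*)U=\theta d\,U^\top H_*U.
\]
So $\E[XX^\top]$ is the same under $\Sg_0$ and $\Sg_1$. As $\theta\to0$, both matrices eventually have eigenvalues in $[c_0/2,2C_0]$. Also $|\Sg_1-\Sg_0|_F\le C\theta\sqrt d\le C\rho$. Theorem \ref{thm.gram} gives
\[
\E_{\Sg_0}\psi_N\le\E_{\Sg_1}\psi_N+C\rho\sqrt{N/d}.
\]

It remains to bound the power of any test of $\Sg'$ against $\Sg_1$ based on $X$. After a linear change of variables, we observe independent centred normal variables $\xi_i$, with variances $1$ under $\Sg'$ and $1+\vartheta_i$ under $\Sg_1$. The $\vartheta_i$ are the eigenvalues of $\theta\Sg'^{1/2}(b'\otimes\Id_d)\Sg'^{1/2}$. Thus $\max_i|\vartheta_i|\to0$ and
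\[
\sum_i\vartheta_i^2=\theta^2d\,\langle b_*,\cL b_*\rangle=2\rho^2\cI+o(1).
\]
The Neyman--Pearson test rejects for large $\sum_i\vartheta_i\xi_i^2/(1+\vartheta_i)$. By Lyapunov's theorem, this sum is asymptotically normal under both hypotheses, with variance $4\rho^2\cI+o(1)$. Its two means differ by $2\rho^2\cI+o(1)$. Hence $\E_{\Sg_1}\psi_N\le\Phi(\rho\sqrt\cI-z)+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sharp}]
With $u,u'$ as in Remark \ref{rem.ex}, put $\bU=\sum_su_s\x_s$ and $\bU'=\sum_su'_s\x_s$. Both have covariance $\Id_d$, and their cross-covariance is $\beta\bJ$. Also $|\E\bU|^2=S$ and $\E\bU'=0$.

Let $\mathbf S_+$ and $\mathbf S_-$ be the sample covariance matrices of the two regimes in group 1, and put $\wh\bJ=(\mathbf S_+-\mathbf S_-)/(2\beta)$. This matrix has mean $\bJ$ and is independent of $(\bU,\bU')$. Since $d\asymp N$, we have $\tr(\wh\bJ\bJ)=d+O_p(1)$, and $|\wh\bJ|_{\op}$ is bounded by a constant with probability tending to one. For a small fixed $t>0$, consider the invariant statistic
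\[
Q_t=\frac{|\bU|^2-\beta^2|\bU'|^2-t\,\bU^\top\wh\bJ\bU'-(1-\beta^2-t\beta)d}{\sqrt{2d}}.
\]
Given $\wh\bJ$, its mean is $S/\sqrt{2d}+o_p(1)$, and its part linear in the noise is $O_p(\sqrt{S/d})$. The remaining part is a centred Gaussian quadratic form with eigenvalues $O(d^{-1/2})$, and so is asymptotically normal.

For centred $(\bU,\bU')$, both $|\bU|^2$ and $|\bU'|^2$ have conditional covariance $2\beta\tr(\wh\bJ\bJ)$ with $\bU^\top\wh\bJ\bU'$. The variance of the quadratic part is therefore within $C_1t^2+o_p(1)$ of
\[
v_t=1-\beta^4-2t\beta(1-\beta^2),
\]
where $C_1$ does not depend on $t$. Reject when $Q_t>z(v_t+C_1t^2)^{1/2}$. The size is at most $\alpha_0+o(1)$. Uniformly over $H_1(\rho)$, the power is at least $\Phi(\rho/\sqrt{v_t}-z)-O(t^2)-o(1)$. Since $v_0=1/\cI$ and $v_t$ decreases linearly in $t$, a small $t$ proves the claim.
\end{proof}

\end{document}
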